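# SHARP ITERATION BOUNDS FOR AN INFEASIBLE-INTERIOR-POINT ALGORITHM ON LINEAR COMPLEMENTARITY PROBLEMS WITH SECTORIAL Z-MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zangiabadi and Mansouri aimed the feasibility step of a full-Newton step method at the $\mu^+$-center instead of the $\mu$-center. This lowered the iteration bound from $72nL$ to $56nL$, where $L$ is the usual logarithmic factor. We determine how far their step can go when the matrix is a $Z$-matrix with numerical range in a sector of half-angle $\varphi\le\pi/2$. With their starting point and a backtracking barrier update, the worst-case number of iterations is
$$\Theta\big(n^{\alpha}L\big),\qquad \alpha=\frac{\pi}{3\pi-2\varphi}\in\Big[\frac13,\frac12\Big],$$
for fixed $\varphi$ and for $L$ of order between $\log n$ and $n^{1-\alpha}$. The lower bound applies to every method that moves along straight segments in a fixed two-sided wide neighborhood of the path. With the older target, $\sqrt n\,L/2$ iterations can be necessary for every $\varphi$.

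*MSC(2020):* 90C33, 90C51.
*Keywords:* linear complementarity problems, infeasible-interior-point methods, full-Newton steps, $Z$-matrices, lower bounds.

## 1. Introduction

Background on interior-point methods for linear complementarity problems (LCPs) can be found in Kojima et al. [6]. Roos [11] introduced a full-Newton step infeasible method for linear optimization, and Mansouri et al. [8] carried it over to monotone LCPs. Zangiabadi and Mansouri [15] then moved the target of the feasibility step from the $\mu$-center to the $\mu^+$-center, and gained a constant factor. We show that on a standard family of matrices this change is worth a power of $n$, provided that the barrier update is adaptive. We also find the exact power.

The family consists of the monotone $Z$-matrices, which occur in discretized obstacle problems. We grade it by the angle $\varphi$ of the numerical range, which measures the departure from symmetry. No condition number enters, and the matrix may be singular.

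The closest earlier result is due to Vladu [14]. For symmetric positive definite $Z$-matrices he obtained $\tilde O(n^{1/3})$ iterations with a two-phase predictor-corrector method, using a potential inspired by Mądry [7]. Our upper bound needs neither symmetry nor a first phase. Our lower bound shows that his exponent $1/3$ is optimal for straight steps in two-sided neighborhoods, and that every positive angle makes the exponent larger.

For linear optimization, Todd and Ye [13] proved an $\Omega(n^{1/3})$ lower bound for long-step methods. Redundant Klee–Minty cubes give bounds close to $\sqrt n$ in narrow neighborhoods [3, 10]. Gu and Roos [5] refuted the conjecture by which the analysis of [11] would have given $O(\sqrt nL)$. These results do not address $Z$-matrices. We borrow from [3] the use of many identical variables to steer the path, and from [1] the idea of counting segments in a wide neighborhood.

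Sections 2 and 3 describe the problem class and the algorithm. Section 4 proves the upper bound (Theorem 4.7). Section 5 gives the example and the matching lower bound (Theorem 5.5 and Corollary 5.6). Section 6 contains some final remarks.

**Notations.** Products, quotients, powers, absolute values and inequalities of vectors are componentwise. We write $e$ for the all-one vector, $\|\cdot\|_p$ for the $p$-norm, $\|\cdot\|=\|\cdot\|_2$, and $z^H$ for the conjugate transpose. The letter $C$ denotes positive constants that depend at most on $\varphi$ and may change from line to line.

## 2. Preliminaries

We consider the problem
$$s=Mx+q,\qquad (x,s)\ge0,\qquad x^Ts=0. \tag{$P$}$$
For $0\le\varphi\le\pi/2$, let $\mathcal Z_\varphi$ be the set of real $n\times n$ matrices $M$ with $M_{ij}\le0$ for $i\ne j$ and
$$z^HMz\in\{\varrho\exp(\mathrm i\psi):\ \varrho\ge0,\ |\psi|\le\varphi\}\qquad\text{for all }z\in\mathbf C^n.$$
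Thus $\mathcal Z_0$ consists of the symmetric positive semidefinite $Z$-matrices, and $\mathcal Z_{\pi/2}$ of all monotone $Z$-matrices. Throughout, $M\in\mathcal Z_\varphi$ and
$$\beta=\frac{2\varphi}{\pi},\qquad \gamma=1-\beta,\qquad \alpha=\frac1{2+\gamma}=\frac{\pi}{3\pi-2\varphi}.$$

As in [15], we assume that $(P)$ has a solution $(x^*,s^*)$ and that $\rho_p,\rho_d>0$ satisfy
$$\|x^*\|_\infty\le\rho_p,\qquad \max\{\|s^*\|_\infty,\ \rho_p\|Me\|_\infty,\ \|q\|_\infty\}\le\rho_d. \tag{2.1}$$
Put $x^0=\rho_pe$, $s^0=\rho_de$, $\mu^0=\rho_p\rho_d$ and $r^0=s^0-Mx^0-q$. The perturbed problems are
$$s=Mx+q+\nu r^0,\qquad (x,s)\ge0. \tag{$P_\nu$}$$
A feasible pair with $xs=\mu e$ is a $\mu$-center. Proximity to it is measured by
$$\delta(x,s;\mu)=\tfrac1{\sqrt2}\|v-v^{-1}\|,\qquad v=\sqrt{xs/\mu}.$$
Note that $\|v-e\|\le\sqrt2\,\delta$. For an accuracy $\varepsilon$ we put
$$L=\log\frac{\max\{n\mu^0,\|r^0\|\}}{\varepsilon},$$
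and we assume $L\ge1$. The bound stated in [15] for monotone LCPs is $56nL$ Newton steps.

We use two standard facts. First, a monotone LCP with a strictly feasible pair has a unique $\mu$-center for every $\mu>0$ [6]. Second, a $Z$-matrix with positive definite symmetric part has a nonnegative inverse [2]. In particular, $(M+D)^{-1}\ge0$ for every positive diagonal matrix $D$.

The next lemma is a form of [15, Corollary 4.2 and Lemma 4.3].

**Lemma 2.1.** *Let $(x,s)>0$, $\mu'>0$ and $s\Delta x+x\Delta s=\mu'e-xs$. If $z=\Delta x\Delta s/\mu'$ satisfies $\|z\|\le\frac12$, then $(x+\Delta x,s+\Delta s)>0$ and $\delta(x+\Delta x,s+\Delta s;\mu')\le\|z\|$.*

*Proof.* For $0\le t\le1$ we have the identity
$$(x+t\Delta x)(s+t\Delta s)=(1-t)xs+t(1-t)\mu'e+t^2\mu'(e+z). \tag{2.2}$$
The right side is positive, so no component changes sign. At $t=1$ we get $2\delta^2=\sum_i z_i^2/(1+z_i)\le2\|z\|^2$. □

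## 3. An iteration of the algorithm

A main iteration starts from a strictly feasible pair of $(P_\nu)$ with $\mu=\nu\mu^0$ and $\delta(x,s;\mu)\le\frac18$. The feasibility step of [15] solves
$$M\Delta^fx-\Delta^fs=\theta\nu r^0,\qquad s\Delta^fx+x\Delta^fs=(1-\theta)\mu e-xs, \tag{3.1}$$
and moves to $(x^f,s^f)=(x+\Delta^fx,\,s+\Delta^fs)$. We call $\theta\in(0,1)$ *acceptable* if
$$(x^f,s^f)>0\qquad\text{and}\qquad\delta\big(x^f,s^f;(1-\theta)\mu\big)\le1/\sqrt2.$$

A centering step is the step (3.1) with $\theta=0$. Its scaled directions $d_x=v\Delta x/x$ and $d_s=v\Delta s/s$ satisfy $d_x+d_s=v^{-1}-v$ and $d_x^Td_s\ge0$. Hence $\|d_xd_s\|\le\delta^2$. By Lemma 2.1, three centering steps take $\delta$ from $1/\sqrt2$ to below $\frac18$.

We change the algorithm of [15] in one place: the value $\theta=1/(14n)$ is replaced by backtracking, in the spirit of [9]. The algorithm does not need to know $\varphi$.

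> **Input:** $\varepsilon>0$, and $\rho_p,\rho_d$ satisfying (2.1).
>
> Set $(x,s,\mu,\nu):=(x^0,s^0,\mu^0,1)$.
>
> **While** $\max\{n\mu,\ \nu\|r^0\|\}\ge\varepsilon$:
> 1. let $\theta$ be the first acceptable number among $\frac12,\frac14,\frac18,\dots$;
> 2. set $(x,s):=(x^f,s^f)$, $\mu:=(1-\theta)\mu$ and $\nu:=(1-\theta)\nu$;
> 3. while $\delta(x,s;\mu)\ge\frac18$, take a full centering step.

**Figure 1.** The algorithm with a backtracking update.

The solution of (3.1) is affine in $\theta$, so one factorization serves all trial values. Each main iteration takes at most four Newton steps.

**Remark 3.1.** In [8] the last right-hand side in (3.1) is $\mu e-xs$. With that target, adaptivity cannot beat $\sqrt n$ on any class $\mathcal Z_\varphi$. Take $M=I$, $q=0$ and $\rho_p=\rho_d=1$. Then $r^0=0$ and $(x^f)^Ts^f=n\mu+\|\Delta^fx\|^2\ge n\mu$. For an acceptable $\theta$, the vector $v^f=\sqrt{x^fs^f/((1-\theta)\mu)}$ therefore satisfies
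$$\sqrt{n/(1-\theta)}\le\|v^f\|\le\sqrt n+1.$$
So $-\log(1-\theta)\le2/\sqrt n$, and at least $\sqrt n\,L/2$ main iterations are needed.

## 4. Analysis of the feasibility step

The steps are invariant under the replacement of $(x,s,M,q)$ by $(x/\rho_p,\ s/\rho_d,\ \rho_pM/\rho_d,\ q/\rho_d)$. The loop runs as long as $\nu\ge\exp(-L)$, where $L$ keeps its original value. In this section we may thus assume
$$\rho_p=\rho_d=1,\qquad \mu=\nu,\qquad x^*\le e,\qquad s^*\le e,\qquad |r^0|\le3e.$$

For every $\nu>0$, the pair
$$\hat x=(1-\nu)x^*+\nu e,\qquad \hat s=(1-\nu)s^*+\nu e \tag{4.1}$$
is strictly feasible for $(P_\nu)$. All its components lie between $1$ and $\nu$, and for each $i$ one of $\hat x_i,\hat s_i$ equals $\nu$. Hence the $\nu$-center $(x_c(\nu),s_c(\nu))$ of $(P_\nu)$ exists for all $\nu>0$. It is smooth in $\nu$ by the implicit function theorem. Define
$$u(\nu)=\frac{\nu x_c'(\nu)}{x_c(\nu)},\qquad \chi(\nu)=n^{1/4}+\|u(\nu)\|_4 .$$
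Then $\nu s_c'/s_c=e-u$ and $\|e-u\|_4\le\chi$.

We shall prove that $\chi$ is $O(n^\alpha)$ on average, and that updates of order $1/\chi$ are acceptable.

### 4.1. Bounds from the sign pattern

Fix $\nu_0\in(0,1]$ and $\sigma\in\{-1,1\}$. For $t\in[-1,1]$ put
$$\lambda=2+\sigma t,\qquad x(t)=x_c(\nu_0\lambda),\qquad s(t)=s_c(\nu_0\lambda)/\nu_0,\qquad A=M/\nu_0 .$$
Then $1\le\lambda\le3$ and
$$s=Ax+q/\nu_0+\lambda r^0,\qquad xs=\lambda e. \tag{4.2}$$
Dots denote derivatives in $t$. We set
$$D=\operatorname{diag}(s/x)=\lambda\operatorname{diag}(x^{-2}),\qquad b=x^{-1}+3e,\qquad p=(A+D)^{-1}b\ge0 .$$
All constants in this subsection are absolute.

**Lemma 4.1.** *We have $|(A+D)\dot x|\le b$, $|\dot x|\le p$ and $\ddot x\ge-p$. Moreover,*
$$b(t)^Tp(t')\le Cn\qquad\text{for all }t,t'\in[-1,1]. \tag{4.3}$$

*Proof.* Differentiating (4.2) gives
$$(A+D)\dot x=\sigma(x^{-1}-r^0),\qquad (A+D)\ddot x=-2\dot x\dot s/x .$$
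Since $s\dot x+x\dot s=\sigma e$, we have $\lambda\dot x\dot s=(s\dot x)(x\dot s)\le e/4$. So $(A+D)\ddot x\ge-b$. The first three claims now follow from $(A+D)^{-1}\ge0$.

Let $\lambda'=\lambda(t')$, and consider the LCP with matrix $A$ and vector $q/\nu_0+\lambda'r^0-e/2$. Take (4.1) with $\nu=\nu_0\lambda'\le3$. Then $\hat s/\nu_0\ge e$ and $\hat x\hat s/\nu_0\le9e$. So $(\hat x,\ \hat s/\nu_0-e/2)$ is strictly feasible for this LCP. Let $(\bar x,\bar s)$ be its center with $\bar x\bar s=4\lambda'e$. By monotonicity,
$$\tfrac12e^T\bar x\le\bar x^T(\hat s/\nu_0-e/2)\le\bar x^T\bar s+\hat x^T\hat s/\nu_0\le21n .$$
At the time $t'$, the arithmetic-geometric mean inequality gives $\bar s+D\bar x\ge4s$. Therefore
$$(A+D)(\bar x-x)=\bar s+D\bar x-2s+e/2\ge2s+e/2\ge b/6 .$$
It follows that $x(t')+p(t')/6\le\bar x$. As $t'$ is arbitrary, $e^Tx\le42n$ on all of $[-1,1]$.

Finally, $A(\bar x-x(t))=\bar s-s(t)+d$, where $d=e/2+(\lambda(t)-\lambda')r^0$ satisfies $|d|\le7e$. Monotonicity yields
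$$\bar x^Ts(t)\le\bar x^T\bar s+x(t)^Ts(t)+7e^T(\bar x+x(t))\le Cn .$$
Since $b(t)\le s(t)+3e$ and $p(t')\le6\bar x$, this proves (4.3). □

The vector $\dot x$ can have components of both signs, because the residual changes together with $\mu$. We treat one sign at a time. Put
$$f=\max(\dot x,0),\qquad w=f/x,\qquad \Psi=b^Tf .$$
Then
$$0\le f\le p,\qquad (A+D)f\le b. \tag{4.4}$$
Indeed, the off-diagonal entries of $A$ are nonpositive. So $((A+D)f)_i\le((A+D)\dot x)_i$ if $\dot x_i>0$, and $((A+D)f)_i\le0$ otherwise.

We have $\|\dot x/x\|^2\le\dot x^T(A+D)\dot x\le b^Tp$. Together with (4.3) and (4.4), this gives
$$\|w\|^2\le\|\dot x/x\|^2\le Cn,\qquad 0\le f^TAf\le\Psi\le Cn. \tag{4.5}$$
Next, expand $(p(t')+f(t))^TA(p(t')+f(t))\ge0$ and use $Ap\le b$. We obtain
$$-p(t')^TAf(t)\le b(t')^Tp(t')+b(t')^Tf(t)+f(t)^TAf(t)\le Cn. \tag{4.6}$$

**Lemma 4.2.** *For $-1\le\zeta<t\le1$, let $g(\zeta,t)=f(t)-f(\zeta)+\int_\zeta^tp$. Then $g(\zeta,t)\ge0$ and*
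$$(f(t)-f(\zeta))^TAf(t)+g(\zeta,t)^TD(t)f(t)\le\Psi(t)-\Psi(\zeta)+Cn(t-\zeta). \tag{4.7}$$

*Proof.* From $\ddot x\ge-p$ we get $\dot x(\zeta)\le\dot x(t)+\int_\zeta^tp$, and hence $g\ge0$. By (4.4) and (4.6), the left side of (4.7) equals
$$g^T(A+D(t))f(t)-\Big(\int_\zeta^tp\Big)^TAf(t)\le g^Tb(t)+Cn(t-\zeta).$$
Furthermore,
$$g^Tb(t)=\Psi(t)-\Psi(\zeta)+\Big(\int_\zeta^tp\Big)^Tb(t)+w(\zeta)^T\Big(e-\frac{x(\zeta)}{x(t)}\Big).$$
The term with the integral is at most $Cn(t-\zeta)$ by (4.3). The same bound holds for the last term, by (4.5), the Cauchy–Schwarz inequality and
$$e-\frac{x(\zeta)}{x(t)}\le\log\frac{x(t)}{x(\zeta)}=\int_\zeta^t\frac{\dot x}{x}.\qquad\square$$

### 4.2. The effect of the angle

For symmetric $A$, the expression $\dot f^TAf$ is a derivative. For $A\in\mathcal Z_\varphi$, a one-sided substitute holds when $\dot f$ is replaced by the Marchaud fractional derivative [12] of order $\gamma$. The Fourier argument below is classical in the scalar case; see, for example, [4].

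**Lemma 4.3.** *If $0<\gamma<1$, then*
$$\iint_{-1<\zeta<t<1}\frac{(f(t)-f(\zeta))^TAf(t)}{(t-\zeta)^{1+\gamma}}\,d\zeta\,dt\ge-Cn .$$

*Proof.* The function $f$ is Lipschitz on $[-1,1]$. Extend it by zero. Its Fourier transform then satisfies $\|\hat f(\xi)\|=O(1/(1+|\xi|))$. We have
$$\int_0^\infty\big(1-\exp(\mathrm i\xi h)\big)h^{-1-\gamma}\,dh=c_\gamma(-\mathrm i\xi)^\gamma,\qquad c_\gamma=\Gamma(1-\gamma)/\gamma>0,$$
and the integral of the absolute value is $O(|\xi|^\gamma)$. Since $\gamma<1$, the theorems of Plancherel and Fubini give
$$\int_0^\infty\!\!\int_{\mathbf R}\frac{(f(t)-f(t-h))^TAf(t)}{h^{1+\gamma}}\,dt\,dh=\frac{c_\gamma}{2\pi}\int_{\mathbf R}(-\mathrm i\xi)^\gamma\,\hat f(\xi)^HA\hat f(\xi)\,d\xi .$$
The argument of the last integrand is at most $\gamma\pi/2+\varphi=\pi/2$ in absolute value. So the left side, which is real, is nonnegative. The part of it with $t-h<-1$ equals
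$$\frac1\gamma\int_{-1}^1f(t)^TAf(t)\,(1+t)^{-\gamma}\,dt\le Cn .$$
The remaining part is the integral in the lemma. □

**Lemma 4.4.** *For every $\varphi\in[0,\pi/2]$ and $\nu_0\in(0,1]$,*
$$\int_{3\nu_0/2}^{5\nu_0/2}\|u(\nu)\|_{2+\gamma}^{2+\gamma}\,\frac{d\nu}{\nu}\le Cn .$$

*Proof.* We have $w=\max(\sigma u,0)/\lambda$, and both signs $\sigma$ are allowed. So it suffices to show that
$$\int_{-1/2}^{1/2}\sum_iw_i^{2+\gamma}\,dt\le Cn. \tag{4.8}$$
For $\gamma=0$ this follows from (4.5).

Let $0<\gamma<1$. For $0<h<2$,
$$\int_{-1+h}^1\big(\Psi(t)-\Psi(t-h)\big)\,dt\le\int_{1-h}^1\Psi\le Cnh .$$
Divide (4.7) by $(t-\zeta)^{1+\gamma}$ and integrate. With Lemma 4.3 we obtain
$$\iint_{-1<\zeta<t<1}\frac{g(\zeta,t)^TD(t)f(t)}{(t-\zeta)^{1+\gamma}}\,d\zeta\,dt\le Cn. \tag{4.9}$$
Every coordinate contributes a nonnegative amount to this integrand.

Fix $t\in[-\frac12,\frac12]$ and an index $i$ with $w_i(t)\ge4$, and put $h=2/w_i(t)\le\frac12$. The function
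$$\psi(\zeta)=\dot x_i(\zeta)-\int_\zeta^tp_i$$
is nondecreasing by Lemma 4.1. The subset of $[t-h,t]$ where it is positive is thus an interval with right endpoint $t$. Since $\psi\le\dot x_i$ and $x_i>0$, it follows that $\int_{t-h}^t\max(\psi,0)\le x_i(t)$. Also $g_i(\zeta,t)\ge\dot x_i(t)-\max(\psi(\zeta),0)$. Hence
$$\int_{t-h}^tg_i(\zeta,t)\,d\zeta\ge h\dot x_i(t)-x_i(t)=x_i(t).$$
As $(Df)_i=\lambda w_i/x_i$, coordinate $i$ contributes at least
$$w_i(t)\,h^{-1-\gamma}\ge\tfrac14w_i(t)^{2+\gamma}$$
to the inner integral in (4.9). The coordinates with $w_i(t)<4$ add at most $64n$ to the sum in (4.8). This proves (4.8).

Let $\gamma=1$, so that $A$ is symmetric. Here the argument is a version of the potential argument of [14]. Divide (4.7) by $t-\zeta$, let $\zeta\uparrow t$, and drop the term $p^TDf\ge0$. For almost every $t$ we get $\dot f^TAf+\dot f^TDf\le\dot\Psi+Cn$. Since $\dot f=x(\dot w+w^2)$, this reads
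$$\frac12\frac{d}{dt}\big(f^TAf\big)+\frac\lambda2\frac d{dt}\|w\|^2+\lambda\sum_iw_i^3\le\dot\Psi+Cn .$$
Integrate over $[-1,1]$, treating the second term by parts. Then (4.8) follows from (4.5). □

We have $\|u\|_4\le\|u\|_{2+\gamma}$ and $n^{1/4}\le n^\alpha$. Apply Hölder's inequality on each interval of Lemma 4.4, and cover $[\nu_1,1]$ by such intervals. This gives
$$\int_{\nu_1}^1\chi(\nu)\,\frac{d\nu}\nu\le Cn^\alpha\Big(1+\log\frac1{\nu_1}\Big),\qquad0<\nu_1\le1. \tag{4.10}$$

### 4.3. Value for $\theta$

**Lemma 4.5.** *Let $(x,s)$ be strictly feasible for $(P_\nu)$ with $\delta(x,s;\nu)\le\frac18$. Then every positive $\theta\le1/(20\chi(\nu))$ is acceptable.*

*Proof.* Put $a=x/x_c(\nu)$ and $c=s/s_c(\nu)$, so that $ac=v^2$. Monotonicity gives $(a-e)^T(c-e)\ge0$. Therefore
$$\|\sqrt a-\sqrt c\|^2=e^T(a+c)-2e^Tv\le\|v-e\|^2\le\tfrac1{32}.$$
Each $\sqrt{v_i}$ lies between $\sqrt{a_i}$ and $\sqrt{c_i}$. So $\|\sqrt a-e\|$ and $\|\sqrt c-e\|$ are at most $2/\sqrt{32}<0.36$. Consequently
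$$\|a-e\|\le1,\qquad\|c-e\|\le1,\qquad v\ge0.8e,\qquad 0.4e\le\sqrt{a/c}\le2.5e .$$

Write
$$\Delta^fx=-\theta x_cu+\Delta'x,\qquad\Delta^fs=-\theta s_c(e-u)+\Delta's .$$
Since $s_c'=Mx_c'+r^0$, the system (3.1) becomes $\Delta's=M\Delta'x$ and
$$s\Delta'x+x\Delta's=\nu e-xs+\theta\nu\big((c-e)u+(a-e)(e-u)\big).$$
The vectors $d_x'=v\Delta'x/x$ and $d_s'=v\Delta's/s$ have a nonnegative inner product. So each has norm at most
$$\|d_x'+d_s'\|\le\|v^{-1}-v\|+2.5\,\theta\chi\le0.18+2.5\,\theta\chi .$$
The scaled feasibility directions are
$$d_x^f=d_x'-\theta\sqrt{c/a}\;u,\qquad d_s^f=d_s'-\theta\sqrt{a/c}\;(e-u).$$
Their $4$-norms are at most $0.18+5\theta\chi<\frac12$. Hence $z=d_x^fd_s^f/(1-\theta)$ satisfies $\|z\|\le\frac12$, and Lemma 2.1 applies. □

**Lemma 4.6.** *As a function of $\log\nu$, the quantity $1/\chi$ is Lipschitz with constant $1$.*

*Proof.* Put $a=\nu^2x_c''/x_c$ and $c=\nu^2s_c''/s_c$. From $s_c''=Mx_c''$ we get $a^Tc\ge0$. Differentiating $u=\nu x_c'/x_c$ and $e-u=\nu s_c'/s_c$ gives
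$$\nu u'=a+u(e-u),\qquad-\nu u'=c+u(e-u).$$
Thus $2\|\nu u'\|=\|a-c\|\le\|a+c\|=2\|u(e-u)\|\le2\chi^2$. The function $\chi$ is locally Lipschitz, and we have shown that $|\nu\chi'|\le\chi^2$ almost everywhere. □

### 4.4. Complexity analysis

By Lemma 4.5, a main iteration that starts at $\nu$ uses an update $\theta\ge1/(40\chi(\nu))$. So it lowers $\log\nu$ by at least $1/(40\chi(\nu))$. On the initial stretch of this length, Lemma 4.6 gives $\chi\ge\frac{40}{41}\chi(\nu)$. Each main iteration therefore accounts for at least $1/41$ of the integral in (4.10).

Since $\theta\le\frac12$, the final value of $\nu$ is at least $\frac12\exp(-L)$. We have proved the following result.

**Theorem 4.7.** *Let $M\in\mathcal Z_\varphi$, let $(P)$ have a solution satisfying (2.1), and let $L\ge1$. Then the algorithm in Figure 1 stops after at most*
$$C\,n^{\pi/(3\pi-2\varphi)}\,L$$
*Newton steps, where $C$ depends only on $\varphi$.*

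**Remark 4.8.** By (4.5), $\chi\le C\sqrt n$ on $(0,1]$ with an absolute constant. So under (2.1), a fixed update $\theta=c/\sqrt n$, with a small absolute constant $c$, is always acceptable for monotone $Z$-matrices. On this class the algorithm of [15] thus needs only $O(\sqrt nL)$ steps if its value of $\theta$ is changed and nothing else.

## 5. A worst-case example

We return to general $\rho_p,\rho_d$. For $\Lambda\ge1$, let $\mathcal N(\Lambda)$ be the set of pairs $(x,s)>0$ that satisfy, for some $\nu\ge0$,
$$s=Mx+q+\nu r^0,\qquad\max\{\|xs\|_\infty,\ \nu\mu^0\}\le\Lambda\min_ix_is_i .$$
The value $\nu=0$ is allowed, so feasible methods are covered too.

The algorithm traces a polygonal path in $\mathcal N(9)$, whichever acceptable updates it uses. Indeed, $\delta\le1/\sqrt2$ implies $\mu e/3\le xs\le3\mu e$. Consider a step from parameter $\mu$ to parameter $\mu'$. By the identity (2.2), all products along the step are within a factor $3$ of $(1-t)\mu+t\mu'$. This number is also the value of $\nu\mu^0$ at the corresponding point.

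### 5.1. The construction

Let $n\ge2\cdot10^4\Lambda$, and let $T$ be an integer with $1\le T\le n^{1-\alpha}$. Put
$$K=\Big\lfloor\Big(\frac n{2\cdot10^4\Lambda}\Big)^{\alpha}\Big\rfloor,\qquad m=n-(T+1)K-2 .$$
Then $n^\alpha/(300\sqrt\Lambda)\le K\le n^\alpha/27$, and so $m\ge n/2$.

Let $J$ be the $K\times K$ matrix with ones just below the diagonal and zeros elsewhere. Let $G=(I-J)^\beta$, defined by the binomial series. This is the Grünwald–Letnikov difference matrix [12]. It is lower triangular with unit diagonal.

**Lemma 5.1.** *The matrix $G$ belongs to $\mathcal Z_\varphi$, and*
$$Ge\ge0,\qquad G^Te\ge0,\qquad 1\le E:=e^TGe\le3K^\gamma .$$
*Moreover, $G^{-1}=\sum_{k\ge0}g_kJ^k$ with $1=g_0\ge g_1\ge\dots\ge0$.*

*Proof.* The nonconstant Taylor coefficients of $(1-t)^\beta$ are nonpositive. For $z\in\mathbf C^K$,
$$z^HGz=\frac1{2\pi}\int_0^{2\pi}\big(1-\exp(\mathrm i\psi)\big)^\beta\,\Big|\sum_jz_j\exp(\mathrm ij\psi)\Big|^2d\psi .$$
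The first factor has argument at most $\beta\pi/2=\varphi$ in absolute value. So $G\in\mathcal Z_\varphi$.

The coefficients of $(1-t)^{\beta-1}$, $(1-t)^{\beta-2}$ and $(1-t)^{-\beta}$ give
$$(Ge)_j=\prod_{i=1}^{j-1}\Big(1-\frac\beta i\Big),\qquad E=\prod_{i=1}^{K-1}\Big(1+\frac\gamma i\Big),\qquad g_k=\prod_{i=1}^k\Big(1-\frac\gamma i\Big).$$
The vector $G^Te$ is $Ge$ in reverse order, and $E\le\exp(\gamma(1+\log K))$. The claims follow. □

**Example 5.2.** Write $x=(\xi,y,z,w^{(1)},\dots,w^{(T+1)})$, with scalars $\xi,y$ and vectors $z\in\mathbf R^m$, $w^{(l)}\in\mathbf R^K$. Other vectors in $\mathbf R^n$ are partitioned in the same way. With $\omega=2^{T+2}E$, define $M$ by
$$\tilde x^TMx=\tilde\xi\xi+\omega(\tilde z-\tilde ye)^T(z-ye)+\sum_{l=1}^{T+1}2^l\big(\tilde w^{(l)}-\tilde ye\big)^TG\big(w^{(l)}-ye\big).$$
Define $q$ by
$$q_\xi=-8\Lambda,\qquad q_y=0,\qquad q_z=0,\qquad q^{(l)}=2^lGc^{(l)},\qquad\text{where } c^{(l)}_j=4^{-l}\Big(1+\frac jK\Big).$$

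The block $z$ ties $y$ to the barrier parameter. As $y$ decreases, it passes the thresholds $c_j^{(l)}$, and we shall see that each threshold in the first $T$ blocks costs a segment.

By Lemma 5.1, $M\in\mathcal Z_\varphi$. Since $c^{(l)}$ is positive and increasing,
$$0\le c^{(l)}_j(Ge)_j\le(Gc^{(l)})_j\le c_j^{(l)} .$$
Hence $0\le q^{(l)}\le e$. From $G^Te\ge0$ we also get $e^Tq^{(l)}\le2^{1-l}E$.

The point with $\xi=8\Lambda$ and all other components of $x$ equal to zero solves $(P)$. The vector $Me$ is the unit vector of the coordinate $\xi$. So $\rho_p=\rho_d=8\Lambda$ satisfies (2.1).

Now fix any $\rho_p,\rho_d$ satisfying (2.1). Every solution has $\xi=8\Lambda$, so $\rho_p\ge8\Lambda$. For a point of $\mathcal N(\Lambda)$ we write
$$\underline\mu=\min_ix_is_i,\qquad d=\nu r^0 .$$
Outside the coordinate $\xi$ we have $r_i^0=\rho_d-q_i\in[0,\rho_d]$. For these coordinates, therefore,
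$$0\le d_i\le\nu\rho_d\le\Lambda\underline\mu/\rho_p\le\underline\mu/8. \tag{5.1}$$
The corresponding equations of $(P_\nu)$ are
$$s_z=\omega(z-ye)+d_z,\qquad s^{(l)}=2^lG\big(w^{(l)}-ye+c^{(l)}\big)+d^{(l)}, \tag{5.2}$$
$$s_y=-\omega e^T(z-ye)+\sum_kF_k+d_y,\qquad\text{where } F_k=2^ke^TG\big(ye-w^{(k)}\big). \tag{5.3}$$

### 5.2. The number of segments

**Lemma 5.3.** *Let $1\le l\le T$. Every point of $\mathcal N(\Lambda)$ with $y\le3\cdot4^{-l}$ satisfies*
$$\underline\mu\le\frac{8^{-l}}{32\Lambda K^2}.$$

*Proof.* Since $y<1$, we have $s_y\ge\underline\mu\ge d_y$. Since $G^Te\ge0$, we have $F_k\le2^kEy$. So (5.3) gives
$$\omega e^T(z-ye)\le\sum_kF_k\le\omega y .$$
Hence $e^Tz\le2my$, and
$$e^Ts_z\ge\underline\mu\sum_i\frac1{z_i}\ge\frac{m\underline\mu}{2y}\ge\frac{n\underline\mu}{4y}.$$

On the other hand, (5.2) and (5.3) give $e^Ts_z\le\sum_kF_k+d_y+e^Td_z$. For $k\le l$ we use $F_k\le3\cdot2^k4^{-l}E$. For $k>l$ we use
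$$F_k=e^T\big(q^{(k)}+d^{(k)}-s^{(k)}\big)\le2^{1-k}E+e^Td^{(k)}.$$
With (5.1) we obtain
$$\frac{n\underline\mu}{4y}\le8\cdot2^{-l}E+\frac{n\underline\mu}8 .$$
As $y<1$, this gives $n\underline\mu\le64\cdot2^{-l}Ey\le576\,K^\gamma8^{-l}$. The lemma follows because $K^{2+\gamma}\le n/(2\cdot10^4\Lambda)$ and $576\cdot32<2\cdot10^4$. □

**Lemma 5.4.** *Let $1\le l\le T$. Consider a polygonal path in $\mathcal N(\Lambda)$ on which $y\le3\cdot4^{-l}$. If it starts with $y=3\cdot4^{-l}$ and ends with $y=3\cdot4^{-l-1}$, then it has more than $K$ segments.*

*Proof.* In this proof $w,s,d,c$ denote the blocks with index $l$. Put $\eta=4^{-l}/K$ and $h=2^l\eta$. By Lemma 5.3 and (5.1), every point of the path satisfies
$$ws\le\frac{h\eta}{32}\,e,\qquad0\le d\le\frac h4\,e. \tag{5.4}$$
By (5.2),
$$b:=w-ye+c=2^{-l}G^{-1}(s-d).$$
Call a point *$j$-open* if $s_i\le h/4$ for all $i\le j$. We need four observations.

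(a) *If $w_i\ge\eta/2$ at one end of a segment, then $s_i'\le h/4$ at its other end.* Apply (5.4) at the midpoint. It gives
$$w_is_i'\le(w_i+w_i')(s_i+s_i')\le h\eta/8 .$$

(b) *At the first point, $w\ge\eta e/2$.* There $ye-c\ge K\eta e$. The entries of $G^{-1}$ lie in $[0,1]$, so $b\ge-2^{-l}G^{-1}d\ge-K\eta e/4$.

(c) *At a $j$-open point, $w_i\ge\eta/2$ for all $i<j$.* For $k\le j$ we have $|s_k-d_k|\le h/4$. By Lemma 5.1,
$$b_{i+1}-b_i=2^{-l}\Big(s_{i+1}-d_{i+1}-\sum_{k\le i}(g_{i-k}-g_{i+1-k})(s_k-d_k)\Big)\le\frac\eta2 .$$
Thus $w_i=w_{i+1}+\eta-(b_{i+1}-b_i)\ge\eta/2$.

(d) *At a $1$-open point, $y>4^{-l}$.* Indeed, $y=w_1+c_1-b_1\ge4^{-l}+\eta-\eta/4$.

By (a) and (b), the first segment ends at a $K$-open point. By (a) and (c), the $k$-th segment ends at a $(K+1-k)$-open point, for $k\le K$. By (d), none of these points is the end of the path. □

Now take any polygonal path in $\mathcal N(\Lambda)$ from a point with $x^Ts\ge n$ to a point with $x^Ts\le8^{-T-2}$. At its first point $\underline\mu\ge1/\Lambda$, so $y>3/4$ by Lemma 5.3.

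At its last point $y<3\cdot4^{-T-1}$. To see this, suppose the contrary and put $l=T+1$. By (5.1) and the first row of block $l$ in (5.2),
$$w_1^{(l)}\ge y-c_1^{(l)}-\underline\mu/8\ge4^{-l}/2 .$$
Outside the coordinate $\xi$, the vectors $q$ and $d$ are nonnegative, and so is the quadratic form of $M$. Hence $x^Ts\ge q_1^{(l)}w_1^{(l)}\ge8^{-l}/2$, a contradiction.

For each $l=1,\dots,T$, consider the first point of the path with $y=3\cdot4^{-l-1}$, and the last point before it with $y=3\cdot4^{-l}$. Lemma 5.4 applies to the piece between them. So that piece has at least $K$ vertices of the original path in its interior. The $T$ pieces have disjoint interiors, and we arrive at the lower bound.

**Theorem 5.5.** *Let $0\le\varphi\le\pi/2$, $\Lambda\ge1$ and $n\ge2\cdot10^4\Lambda$, and let $T$ be an integer with $1\le T\le n^{1-\alpha}$. Example 5.2 is a solvable LCP with $M\in\mathcal Z_\varphi$. For all $\rho_p,\rho_d$ satisfying (2.1), every polygonal path in $\mathcal N(\Lambda)$ from a point with $x^Ts\ge n$ to a point with $x^Ts\le8^{-T-2}$ has at least*
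$$\frac{n^{\pi/(3\pi-2\varphi)}\,T}{300\sqrt\Lambda}$$
*segments.*

**Corollary 5.6.** *Let $0\le\varphi\le\pi/2$ and $n\ge1.8\cdot10^5$, and let $T$ be an integer with $\log n\le T\le n^{1-\alpha}$. There are an LCP with $M\in\mathcal Z_\varphi$, a starting point satisfying (2.1), and an accuracy with $L=\Theta(T)$, for which the algorithm needs $\Omega(n^\alpha L)$ Newton steps under every rule for choosing acceptable updates. The implied constants are absolute. Thus Theorem 4.7 is sharp in this range, up to a factor depending only on $\varphi$.*

*Proof.* Take Example 5.2 with $\Lambda=9$, $\rho_p=\rho_d=72$ and $\varepsilon=8^{-T-3}$. Then $\|r^0\|\le72\sqrt n$, so
$$L=\log\big(72^2\,n\,8^{T+3}\big)=\Theta(T).$$
The algorithm starts with $x^Ts\ge n$ and stays in $\mathcal N(9)$. When it stops, $x^Ts\le3n\mu<8^{-T-2}$. By Theorem 5.5 it takes at least $n^\alpha T/900$ steps. □

## 6. Concluding remarks

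On $\mathcal Z_\varphi$, with the start (2.1) and adaptive updates, the feasibility step of [15] has the exact iteration exponent $\pi/(3\pi-2\varphi)$ in the range of accuracies of Corollary 5.6. For example, the angles $0$, $\pi/4$ and $\pi/2$ give $n^{1/3}$, $n^{2/5}$ and $n^{1/2}$. By Remark 3.1, the passage from the $\mu$-center to the $\mu^+$-center gains a power of $n$ whenever $\varphi<\pi/2$. By Theorem 5.5, no other target or direction gains more, as long as the steps are straight and remain in $\mathcal N(\Lambda)$ for a fixed $\Lambda$.

The lower bound does not cover curved steps, one-sided neighborhoods, or methods that do not follow the path, such as the pivoting methods available for $Z$-matrices [2]. The upper bound uses the sign pattern of $M$ and makes no claim about other monotone matrices.

## References

[1] X. Allamigeon, P. Benchimol, S. Gaubert and M. Joswig, Log-barrier interior point methods are not strongly polynomial, *SIAM J. Appl. Algebra Geom.* **2** (2018), 140–178.

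[2] R. W. Cottle, J.-S. Pang and R. E. Stone, *The Linear Complementarity Problem*, Academic Press, Boston, 1992.

[3] A. Deza, E. Nematollahi and T. Terlaky, How good are interior point methods? Klee–Minty cubes tighten iteration-complexity bounds, *Math. Program.* **113** (2008), 1–14.

[4] V. J. Ervin and J. P. Roop, Variational formulation for the stationary fractional advection dispersion equation, *Numer. Methods Partial Differential Equations* **22** (2006), 558–576.

[5] G. Gu and C. Roos, Counterexample to a conjecture on an infeasible interior-point method, *SIAM J. Optim.* **20** (2010), 1862–1867.

[6] M. Kojima, N. Megiddo, T. Noma and A. Yoshise, *A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems*, Lecture Notes in Comput. Sci. 538, Springer, Berlin, 1991.

[7] A. Mądry, Navigating central path with electrical flows: from flows to matchings, and back, *Proc. 54th IEEE FOCS* (2013), 253–262.

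[8] H. Mansouri, M. Zangiabadi and M. Pirhaji, A full-Newton step $O(n)$ infeasible-interior-point algorithm for linear complementarity problems, *Nonlinear Anal. Real World Appl.* **12** (2011), 545–561.

[9] S. Mizuno, M. J. Todd and Y. Ye, On adaptive-step primal-dual interior-point algorithms for linear programming, *Math. Oper. Res.* **18** (1993), 964–981.

[10] M. Mut and T. Terlaky, A tight iteration-complexity upper bound for the MTY predictor-corrector algorithm via redundant Klee–Minty cubes, Technical report, Lehigh University, 2014.

[11] C. Roos, A full-Newton step $O(n)$ infeasible interior-point algorithm for linear optimization, *SIAM J. Optim.* **16** (2006), 1110–1136.

[12] S. G. Samko, A. A. Kilbas and O. I. Marichev, *Fractional Integrals and Derivatives: Theory and Applications*, Gordon and Breach, 1993.

[13] M. J. Todd and Y. Ye, A lower bound on the number of iterations of long-step primal-dual linear programming algorithms, *Ann. Oper. Res.* **62** (1996), 233–252.

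[14] A. Vladu, Breaking the barrier of self-concordant barriers: faster interior point methods for M-matrices, arXiv:2504.20619, 2025.

[15] M. Zangiabadi and H. Mansouri, Improved infeasible-interior-point algorithm for linear complementarity problems, *Bull. Iranian Math. Soc.* **38** (2012), 787–803.
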